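\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\def\E{{\mathbb E}}
\def\pr{{\rm Pr}}
\def\A{{\mathcal A}}
\def\D{{\mathcal D}}
\def\G{{\mathcal G}}
\def\Y{{\mathcal Y}}
\def\ind{{\mathbf 1}}
\def\KL{{\rm KL}}
\def\avg{\textnormal{avg-diam}}
\def\qbc{\textnormal{\textsc{qbc}}}

\title{Query by Committee Is Near-Optimal\\ for Every Class of Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distribution-free query complexity of every class of structures with finitely many responses, up to logarithmic factors, and show that query by committee attains it. For every class, prior and data distribution, this algorithm reaches error $\epsilon$ with $O(\log^4(|\Y|/\epsilon))$ times the minimax number of queries, where $\Y$ is the set of responses. Earlier general upper and lower bounds are a factor of the dimension apart. For binary responses we also give a combinatorial characterization, which extends to learning without a prior and to bounded noise. Disagreement-based learning and greedy splitting can both be polynomially worse.
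\end{abstract}

\section{Introduction}

An interactive learner chooses which questions to ask about a hidden classifier, ranking or clustering. How much this freedom helps depends on the class of structures: thresholds can be found with exponentially fewer queries than random examples, while intervals admit almost no savings. A general theory should say how many queries a given class requires, and should supply one algorithm that uses about that many.

Several general algorithms are known. Disagreement-based learning asks any question whose answer is not yet determined~\citep{CAL94}. Splitting methods look for the question that best divides the remaining structures~\citep{D04,D05,TD17}, and \citet{TH20} extended them to general structures and to noisy responses. Between the two lies query by committee (\qbc), which asks a random question whenever two draws from the posterior answer it differently~\citep{SOS92,FSST97,TD18}.

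The guarantees for these methods all leave a gap. In terms of the average splitting index $\rho$ and the graph dimension $d$, \citet{TH20} bound the number of queries by roughly $1/\rho$ from below and $d/\rho$ from above. The bound of \citet{FSST97} for \qbc{} is roughly $d$ divided by the least expected information gain of a query. For binary classes and worst-case data distributions, \citet{HY15} place the query complexity between
\begin{equation}\label{eqn:HY}
\max\{d,\min\{\mathfrak s,1/\epsilon\}\}\qquad\text{and}\qquad\min\{\mathfrak s,d/\epsilon\}
\end{equation}
up to logarithms, where $\mathfrak s$ is the star number. They show that both ends occur, so closing the gap requires a new complexity measure. Later work has settled the leading term of the agnostic query complexity~\citep{H25}, but that term vanishes without noise. Competitive analyses compare with the best learner for each fixed distribution, and lose a factor of about $\log|\G|$ for a class $\G$, which is again at least the dimension~\citep{LLM20,PZ23}.

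In this work, we close the gap for every class. We introduce the \emph{leave-one-out dimension} and show that it determines the minimax query complexity up to a factor $O(\log^4(|\Y|/\epsilon))$. The upper bound is attained by \qbc{} in its original form, which has no parameters and touches the class only through posterior samples. To our knowledge, no general algorithm was previously known to be near-optimal for every class.

\subsection{Paper organization}

Section~\ref{sec:complexity} defines the query complexity and the leave-one-out dimension. Section~\ref{sec:qbc} recalls \qbc{} and states the two lemmas behind its analysis. Section~\ref{sec:guarantees} gives the upper and lower bounds, their combinatorial form, and the extensions to prior-free and noisy learning. Section~\ref{sec:examples} gives classes on which the other two approaches fall short. All proofs are in the appendix.

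\section{The query complexity of a class}
\label{sec:complexity}

\subsection{Structures and learners}

As in \citet{TD18} and \citet{TH20}, a structure is a function from a set of atomic questions $\A$ to a set of responses $\Y$. We take $\Y$ to be finite. The class $\G$ is any set of at least two structures, with $(g,a)\mapsto g(a)$ measurable. A distribution $\D$ over atoms gives the distance
\[ d(g,g')\ =\ \pr_{a\sim\D}(g(a)\neq g'(a)). \]
Suitable choices of atoms and of $\D$ yield classification error, the Kendall tau distance between rankings, the pairwise distance between clusterings, and the triplet distance between hierarchies. We do not treat structure distances that are not of this form.

The target $g^*$ is drawn from a prior $\pi$ over $\G$. Until Section~\ref{sec:noise}, querying $a$ reveals $g^*(a)$. Our benchmark is the best learner that knows both $\pi$ and $\D$ and has unlimited computation.

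\begin{defn}
The \emph{minimax query complexity} $Q(\epsilon)$ is the infimum of the numbers $q$ with the following property. For every finitely supported $\D$ and every prior $\pi$, there is a learner that queries only atoms in the support of $\D$, makes at most $q$ queries in expectation, and outputs a function $\hat g:\A\to\Y$ with $\E\, d(\hat g,g^*)\le\epsilon$.
\end{defn}

Restricting to finite supports can only lower the benchmark. Our upper bounds hold for all $\D$.

\subsection{The leave-one-out dimension}

Fix atoms $a_1,\ldots,a_n$, not necessarily distinct, and draw $g$ from a distribution $\mu$ over $\G$. The random variable
\[ b_i\ =\ 1-\max_{y\in\Y}\ \pr\big(g(a_i)=y\ \big|\ g(a_j)\text{ for all }j\ne i\big) \]
is the error of the best guess for the $i$th answer, given all the others.

\begin{defn}
For $0<\theta\le1/2$, the \emph{leave-one-out dimension} $\kappa(\theta)$ is the supremum of those $n$ for which some $a_1,\ldots,a_n$ and some $\mu$ satisfy $\E\,|\{i:b_i\ge\theta\}|\ge n/2$.
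\end{defn}

The definition involves no interaction. We have $\kappa(\theta)\ge1$, and the two standard obstacles to active learning both make it large.
\begin{itemize}
\item \textbf{Shattered sets.} If $d$ atoms are shattered, then uniformly random answers have $b_i=1/2$ for all $i$. So $\kappa(\theta)\ge d$.
\item \textbf{Stars.} Suppose $g_i$ differs from $g_0$ on $a_i$ and on no other of the $n$ atoms. Give $g_0$ mass $1/2$ and spread the rest evenly over $g_1,\ldots,g_n$. When $g=g_0$, every $b_i$ equals $1/(n+1)$. So $\kappa(1/(n+1))\ge n$. For a binary class, the largest $n$ for which such a star exists is the star number $\mathfrak s$.
\end{itemize}

\section{Query by committee}
\label{sec:qbc}

\begin{algorithm}[t]
\caption{\qbc{} \citep{SOS92,FSST97}}
\label{alg:qbc}
\begin{algorithmic}
\STATE {\bfseries Input:} Prior $\pi$
\FOR{$t=1,2,\ldots$}
\STATE Draw $a\sim\D$ and $g,g'\sim\pi$ independently
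\IF{$g(a)\neq g'(a)$}
\STATE Query $a$, receive $y$, and condition $\pi$ on $\{g:g(a)=y\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\qbc{} is displayed in Algorithm~\ref{alg:qbc}. We measure its progress by the average diameter $\avg(\pi)=\E_{g,g'\sim\pi}\,d(g,g')$ of \citet{TD17}. For a posterior, this is the expected distance from a posterior sample to the target.

For a distribution $\pi$ and an atom $a$, let $h_\pi(a)$ be the entropy of the answer $g(a)$ when $g\sim\pi$, and let $b_\pi(a)=1-\max_y\pi(g(a)=y)$ be its \emph{uncertainty}. Logarithms are natural unless marked otherwise.

Entropy arguments for Bayesian learning go back to \citet{HKS94} and \citet{FSST97}. They bound the total information in all the answers by the dimension. We instead follow the entropy $h_\pi(a)$ of a single fresh answer, and treat separately the atoms at each level of uncertainty. Fix $\theta\le1/32$ with $\kappa(\theta)<\infty$, and for $0<p\le1/2$ put
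\[ m_p\ =\ 4\,\kappa(\theta)\max\{1,\,4\theta/p\}. \]
The first lemma says that $m_p$ random atoms at level $p$ reveal something about the next one.

\begin{lemma}\label{lem:random}
Let $\pi$ be a prior, and let $\nu$ be a distribution over atoms with $p<b_\pi(a)\le2p$ almost surely. Let $\pi'$ be the posterior given the answers to a $\mathrm{Poisson}(m)$ number of independent draws from $\nu$. If $m\ge m_p$, then for an independent $a\sim\nu$,
\[ \E[h_\pi(a)-h_{\pi'}(a)]\ \ge\ p/48. \]
\end{lemma}

When $p\ge2\theta$, this follows from the definition of $\kappa$ by symmetry. When $p$ is smaller, we first discard most of the sampled atoms whose answers are the expected ones. This raises the uncertainty of the remaining atoms to order $\theta$, where the definition applies.

The sample collected by \qbc{} has no such symmetry, because each answer changes which atoms are queried later. The second lemma says that this costs only a logarithmic factor.

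\begin{lemma}\label{lem:adaptive}
Let $\pi$ be a prior and $U=\{a:p<b_\pi(a)\le2p\}$. Let $\pi'$ be the posterior after \qbc{} has drawn a $\mathrm{Poisson}(\tau)$ number of atoms. If $\tau p\,\D(U)\ge4m_p$, then for an independent $a\sim\D|_U$,
\[ \E[h_\pi(a)-h_{\pi'}(a)]\ \ge\ \frac{p}{672\,\log(2e|\Y|/p)}. \]
\end{lemma}

To see why, suppose the predictions on $U$ barely change. Then \qbc{} queries almost all of a random sample from $U$, and each of these answers carries almost its initial entropy. But Lemma~\ref{lem:random} shows that the sample does not contain that much entropy.

Iterating leave-one-out prediction with abstention is a known way to build active learners. It underlies the inference dimension of \citet{KLMZ17}, and related reductions appear in \citet{EW12} and \citet{ZC14}. The first two allow no mistakes on the atoms that are predicted, and the third pays for uniform convergence over the class. Lemma~\ref{lem:random} is also close in spirit to the entropy bound for sparse distributions of \citet{BG25}, whose non-redundancy is a star number with a fixed center.

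\section{Theoretical guarantees}
\label{sec:guarantees}

Throughout, $C$ is an absolute constant that may change between statements, and $L=\log(|\Y|/\epsilon)$.

\subsection{Convergence rates}

Let $T_\epsilon$ be the number of queries that \qbc{} makes until its posterior first has average diameter at most $\epsilon$.

\begin{thm}\label{thm:upper}
Let $\epsilon\le1/2$ and $\theta\le1/32$, and put $N=C\,(1+\theta/\epsilon)\,\kappa(\theta)\,L^4$. For every $\D$ and every prior $\pi$,
\begin{itemize}
\item[(a)] $\E\,T_\epsilon\le N$,
\item[(b)] $\pr(T_\epsilon>k\lceil 2N\rceil)\le2^{-k}$ for every integer $k\ge1$, and
\item[(c)] the expected numbers of atoms and of structures drawn until then are at most $N/\epsilon$.
\end{itemize}
\end{thm}

The algorithm knows neither $\epsilon$ nor $\theta$, so one run satisfies all of these bounds.

\subsection{Lower bounds and optimality}

A learner that skips an atom must guess its answer from the other answers. This gives a lower bound in terms of the same quantity.

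\begin{thm}\label{thm:lower}
For every $\theta\le1/2$, we have $Q(\theta/4)\ge\kappa(\theta)/4$.
\end{thm}

Taking $\theta=4\epsilon$ in the two theorems gives the main result.

\begin{thm}\label{thm:main}
For every class $\G$ and every $\epsilon\le1/128$,
\[ \frac{\kappa(4\epsilon)}{4}\ \le\ Q(\epsilon)\ \le\ \sup_{\D,\pi}\ \E\,T_\epsilon\ \le\ C\,\kappa(4\epsilon)\,L^4 . \]
In particular, $\E\,T_\epsilon\le 4C\,Q(\epsilon)\,L^4$ for every $\D$ and $\pi$.
\end{thm}

Some logarithmic gap between $\kappa$ and $Q$ is necessary: thresholds have $\kappa\le4$ and need $\Omega(\log(1/\epsilon))$ queries. We do not claim that the exponent $4$ is sharp. The benchmark is the worst case over $\D$ and $\pi$ for the given class, and on a particular pair another learner may do much better than \qbc.

\subsection{A combinatorial characterization}

In this subsection $\Y=\{0,1\}$. Restricting $\G$ to atoms $a_1,\ldots,a_n$ gives a set of vectors in $\{0,1\}^n$. Two vectors are \emph{neighbors} if they differ in exactly one coordinate, as in the one-inclusion graph of \citet{HLW94}.

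\begin{defn}
A \emph{$\theta$-constellation} on $a_1,\ldots,a_n$ is a nonempty set $W$ of these vectors, some of them designated as \emph{hubs}, such that
\begin{itemize}
\item[(i)] every hub has at least $n/4$ neighbors in $W$, and
\item[(ii)] every other member of $W$ has at least $\theta n$ neighbors that are hubs.
\end{itemize}
Let $\sigma(\theta)$ be the supremum of those $n$ for which some $n$ atoms carry a $\theta$-constellation.
\end{defn}

A star on $n\le1/\theta$ atoms is a constellation with one hub, and a shattered set gives one in which every vector is a hub. The definition, and the peeling argument that goes with it, resemble those used for multiclass learning by \citet{DS14}.

\begin{thm}\label{thm:combinatorial}
For every binary class and every $\epsilon\le2^{-10}$,
\[ \frac{\sigma(8\epsilon)}{32}\ \le\ Q(\epsilon)\ \le\ \sup_{\D,\pi}\ \E\,T_\epsilon\ \le\ C\,\sigma(8\epsilon)\,L^4 . \]
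\end{thm}

A hub is the center of a star, so $\sigma(\theta)\le4\mathfrak s$. Any nonempty set of vectors of VC dimension at most $d$ has a member with at most $2d$ neighbors in the set~\citep{HLW94}, so $\sigma(\theta)\le2d/\theta$ for $\theta\le1/4$. Thus \qbc{} in particular meets the upper bound in~\eqref{eqn:HY}, up to logarithms.

The characterization does not depend on having a prior. Let $\Lambda(\epsilon,\delta)$ be the realizable label complexity of \citet{HY15}. This is the least query budget with which one learner, given unlimited unlabeled draws from an unknown $\D$, has error at most $\epsilon$ with probability $1-\delta$ for every $\D$ and every $g^*\in\G$.

\begin{cor}\label{cor:pac}
For every binary class, $\epsilon\le2^{-9}$ and $\delta\le1/3$,
\[ \frac{\kappa(16\epsilon)}{C\,L}\ \le\ \Lambda(\epsilon,\delta)\ \le\ C\,\kappa(16\epsilon)\,L^5\log\frac1\delta . \]
\end{cor}

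The learner in Corollary~\ref{cor:pac} comes from the minimax theorem, and we make no claim about its running time.

\subsection{Bounded noise}
\label{sec:noise}

We now adopt the noise condition of \citet{TH20}. Each query to $a$, including a repeated one, returns an independent response from a distribution $\eta(\cdot\,|\,a)$ satisfying
\[ \eta(g^*(a)\,|\,a)\ \ge\ \eta(y\,|\,a)+\lambda\qquad\text{for all }y\ne g^*(a). \]
Define $Q_\lambda(\epsilon)$ like $Q(\epsilon)$, for a learner that knows $\lambda$ and must succeed for every such $\eta$.

\begin{thm}\label{thm:noise}
Let $\epsilon\le2^{-8}$, $\lambda\le1/2$ and $\kappa=\kappa(8\epsilon)$. Then
\[ Q_\lambda(\epsilon)\ \le\ C\,\frac{\kappa}{\lambda^2}\,L^5\,(L+\log\kappa). \]
If $\Y=\{0,1\}$, then also $Q_\lambda(\epsilon)\ge\kappa/(32\lambda^2)$.
\end{thm}

The upper bound is attained by running \qbc{} and repeating each query, a device due to \citet{K06}.

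\section{Illustrative examples}
\label{sec:examples}

The examples in this section show that the guarantee of Theorem~\ref{thm:main} fails both for a more cautious rule and for a greedier one.

\subsection{A cube and a needle}

Let $\G_1$ consist of the binary structures that are arbitrary on $d$ special atoms and equal to $1$ on exactly one of infinitely many other atoms. Let $\G_2$ consist of the indicators of sets of at most $d+1$ atoms from an infinite set. Both classes have VC dimension $d+1$ and infinite star number, so~\eqref{eqn:HY} cannot tell them apart. Examples of this kind appear in \citet{HY15}.

For $\G_2$, take $\lfloor(d+1)/\theta\rfloor$ atoms with $\theta\le1/2$. Their subsets of sizes $d$ and $d+1$ form a $\theta$-constellation whose hubs are the subsets of size $d$. So $Q(\epsilon)=\Omega(d/\epsilon)$. The class $\G_1$ is much easier, but not for the algorithm \textsc{cal} of \citet{CAL94}, which queries every drawn atom on which two consistent structures disagree.

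\begin{prop}\label{prop:cal}
For $\G_1$ and $\epsilon\le1/32$, we have $Q(\epsilon)\le d+1/\epsilon$. There are $\D$ and $\pi$ for which any prediction based on the first $\lfloor d/(32\epsilon)\rfloor$ queries of \textsc{cal} has expected error more than $\epsilon$.
\end{prop}

On $\G_1$, \qbc{} needs $O((d+1/\epsilon)L^4)$ queries for every $\D$. The splitting bound $d/\rho$ is of order $d/\epsilon$ when $\D$ is uniform on about $1/\epsilon$ of the ordinary atoms.

\subsection{Greedy splitting}

The \emph{best-split rule} queries the atom in the support of $\D$ that minimizes
\begin{equation}\label{eqn:split}
\max_{y\in\Y}\ \E_{g,g'\sim\pi}\big[d(g,g')\,\ind[g(a)=y=g'(a)]\big]
\end{equation}
under the current posterior $\pi$. This is the criterion that \citet{TD17} and \citet{TH20} optimize approximately by sampling.

\begin{thm}\label{thm:greedy}
For arbitrarily small $\epsilon$, there is a binary class with $Q(\epsilon)=O(\epsilon^{-4/3}\log(1/\epsilon))$ on which, for some $\D$ and $\pi$, the best-split rule needs $\Omega(\epsilon^{-5/3})$ queries in expectation to reach average diameter $\epsilon$. Every atom has mass at least $\epsilon^{O(1)}$ under $\D$.
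\end{thm}

The class contains a chain of low-mass blocks that are irrelevant to the error. The best-split rule solves the blocks one at a time, although the last block essentially gives away all the earlier ones. On the same instance \qbc{} uses $O(\epsilon^{-4/3}\log^5(1/\epsilon))$ queries.

\appendix

\section{Standard facts}

Let $P_{\pi,a}$ be the law of $g(a)$ when $g\sim\pi$, and let $u_\pi(a)=1-\sum_yP_{\pi,a}(y)^2$. Then \qbc{} queries a drawn atom $a$ with probability $u_\pi(a)$, and $\avg(\pi)=\E_{a\sim\D}\,u_\pi(a)$. We use the following facts.

\begin{itemize}
\item[(F1)] We have $b_\pi\le u_\pi\le2b_\pi$ and $b_\pi\le h_\pi\le\phi(b_\pi)$, where $\phi(x)=x\log(e|\Y|/x)$ is increasing and concave on $[0,1]$. The last inequality is Fano's.

\item[(F2)] If $\pi'$ is the posterior after some observation, then $\E P_{\pi',a}=P_{\pi,a}$. Hence $\E\,b_{\pi'}(a)\le b_\pi(a)$ and
\[ h_\pi(a)-\E\,h_{\pi'}(a)\ =\ \E\,\KL(P_{\pi',a}\,\|\,P_{\pi,a})\ \ge\ 0. \]
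This quantity is the mutual information between $g^*(a)$ and the observation, so observing more cannot decrease it.

\item[(F3)] For every event $E$, we have $\KL(P'\|P)\ge(\sqrt{P'(E)}-\sqrt{P(E)})^2$, because relative entropy dominates squared Hellinger distance \citep[Section~2.4]{T09}. So $\KL(P'\|P)\ge p/12$ if $P(E)>p$ and $P'(E)<p/2$, and also if $P(E)\le2p$ and $P'(E)>4p$. Taking $E$ to be the complement of a mode of $P_{\pi',a}$ gives
\[ b_\pi(a)>p\ \text{ and }\ b_{\pi'}(a)<p/2\quad\Longrightarrow\quad\KL(P_{\pi',a}\,\|\,P_{\pi,a})\ge p/12. \]

\item[(F4)] If $Z$ is a Poisson process with finite intensity measure $\xi$ and $F\ge0$, then
\[ \E\sum_{z\in Z}F(z,Z-z)\ =\ \int\E\,F(z,Z)\,\xi(dz), \]
where $Z-z$ denotes $Z$ with one copy of $z$ removed. This is the Mecke equation \citep[Chapter~4]{LP17}.
\end{itemize}

\section{Proofs from Section~\ref{sec:qbc}}

\subsection{Proof of Lemma~\ref{lem:random}}

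Write $\kappa=\kappa(\theta)$. For any $n$ atoms and any $\mu$,
\begin{equation}\label{eqn:loo}
\E\,|\{i:b_i\ge\theta\}|\ \le\ \frac{n+\kappa}{2}.
\end{equation}
Indeed, the left side is less than $n/2$ if $n>\kappa$, and is at most $n$ otherwise.

Let $Z$ be the sample, a Poisson process with intensity $m\nu$. By (F2), it suffices to find an observation, computed from the answered sample and independent randomness, whose posterior $\pi''$ satisfies
\begin{equation}\label{eqn:goal}
\pr\big(\KL(P_{\pi'',a}\,\|\,P_{\pi,a})\ge p/12\big)\ \ge\ 1/4 .
\end{equation}

\paragraph{The case $p\ge2\theta$.}
Take $\pi''=\pi'$. Apply~\eqref{eqn:loo} to the atoms of $Z$ with $\mu=\pi$, and average over $Z$. By (F4),
\[ m\,\pr(b_{\pi'}(a)\ge\theta)\ \le\ (m+\kappa)/2 . \]
Since $m\ge4\kappa$, we have $b_{\pi'}(a)<\theta\le p/2$ with probability at least $3/8$. Now (F3) gives~\eqref{eqn:goal}.

\paragraph{The case $p<2\theta$.}
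Let $K=4\theta/p>2$, so that $m\ge4\kappa K$. Let $f(a)$ be a most likely answer to $a$ under $\pi$, and define
\[ w(g,a)=\begin{cases}1&\text{if }g(a)\ne f(a),\\ 1/K&\text{if }g(a)=f(a),\end{cases}
\qquad \bar w(g)=\int w(g,a)\,\nu(da). \]
Keep each atom $a$ of $Z$ independently with probability $w(g^*,a)$, and call the result $Z'$. Given $g^*$, this is a Poisson process with intensity $m\,w(g^*,a)\,\nu(da)$. Our observation consists of the atoms of $Z'$ and their answers.

Suppose the observation is $z$. The weights $w(g,\cdot)$ of its atoms are the same for all $g$ that agree with its answers. So the posterior is
\[ \pi_z(dg)\ \propto\ \pi(dg)\,e^{-m\bar w(g)}\,\ind[g\text{ agrees with }z]. \]
Let $\pi''$ be this posterior at the observed $z$, and put $r_z(a)=\pi_z(g(a)\ne f(a))$.

Now condition only on the atoms $a_1,\ldots,a_n$ of $Z'$, and not on their answers. The law of $g^*$ is then
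\[ \mu(dg)\ \propto\ \pi(dg)\,e^{-m\bar w(g)}\prod_{i=1}^nw(g,a_i). \]
Let $z_i$ be the observation with its $i$th atom removed. Conditioning $\mu$ on the answers in $z_i$ gives the law proportional to $w(g,a_i)\,\pi_{z_i}(dg)$. Under this law, the event $g(a_i)\ne f(a_i)$ has probability
\[ \frac{Kr}{1-r+Kr},\qquad\text{where }r=r_{z_i}(a_i). \]
If $r\in[p/2,4p]$, then $r\le1/4$ and $2\theta\le Kr\le1/2$, so this probability lies in $[\theta,2/5]$. In that case $f(a_i)$ is the best guess and $b_i\ge\theta$.

Apply~\eqref{eqn:loo} with this $\mu$, average over $Z'$, and use (F4) conditionally on $g^*$. Since $w\ge1/K$,
\[ \frac mK\,\pr\big(r_z(a)\in[p/2,4p]\big)\ \le\ \E\sum_i\ind\big[r_{z_i}(a_i)\in[p/2,4p]\big]\ \le\ \frac{\E|Z'|+\kappa}{2}. \]
Moreover $\E|Z'|\le m(2p+1/K)=(m/K)(1+8\theta)$. Therefore
\[ \pr\big(r_z(a)\in[p/2,4p]\big)\ \le\ \frac{1+8\theta}{2}+\frac{\kappa K}{2m}\ \le\ \frac58+\frac18\ =\ \frac34 . \]
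Under $\pi$, the event $g(a)\ne f(a)$ has probability in $(p,2p]$. So (F3) gives~\eqref{eqn:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:adaptive}}

We run \qbc{} in continuous time. Let $\Xi$ be a Poisson process of triples $(t,a,v)\in[0,\tau]\times\A\times[0,1]$ with intensity $dt\,\D(da)\,dv$, independent of $g^*$. The algorithm handles the triples in order of $t$. It queries $a$ if $v<u_t(a)$, where a subscript $t$ refers to the posterior just before time $t$.

Let $\nu=\D|_U$, and for an independent $a\sim\nu$ put
\[ \bar h=\E\,h_\pi(a),\qquad \Delta_t=\bar h-\E\,h_t(a). \]
By (F2), $\Delta_t$ is nondecreasing. Our goal is to bound $\Delta_\tau$ from below.

Let $Z$ consist of the triples in $\Xi$ with $a\in U$ and $v<p/2$. Its expected size is $M=\tau p\,\D(U)/2\ge2m_p$. Let $B$ list the true answers to all atoms of $Z$, whether or not \qbc{} queries them. We bound the conditional entropy $H(B\,|\,\Xi)$ in two ways.

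\paragraph{Upper bound.}
Let $I(m)\ge0$ be the entropy decrease in Lemma~\ref{lem:random} for a sample of expected size $m$. The chain rule in time order and (F4) give
\begin{equation}\label{eqn:upperH}
H(B\,|\,\Xi)\ =\ \int_0^M(\bar h-I(m))\,dm\ \le\ M\Big(\bar h-\frac p{96}\Big),
\end{equation}
because $I(m)\ge p/48$ for all $m\ge M/2$.

\paragraph{Lower bound.}
Let $R_j$ be the answer that \qbc{} receives at the $j$th triple of $\Xi$, or a blank if it makes no query. Whether it queries is determined by $\Xi$ and $R_{<j}$. If the $j$th triple lies in $Z$, then $R_j$ is determined by $\Xi$, $R_{<j}$ and $B$. For each fixed value of $\Xi$, the chain rule for mutual information thus gives
\[ H(B)\ \ge\ \sum_j \mathrm{I}(B;R_j\,|\,R_{<j})\ \ge\ \sum_{j\in Z}H(R_j\,|\,R_{<j}). \]
A triple $(t,a,v)\in Z$ is queried whenever $b_t(a)\ge p/2$, since then $v<p/2\le u_t(a)$. Given the past, its answer has entropy $h_t(a)$. Averaging over $\Xi$ and using (F4),
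\begin{equation}\label{eqn:lowerH}
H(B\,|\,\Xi)\ \ge\ \frac M\tau\int_0^\tau\E\big[h_t(a)\,\ind[b_t(a)\ge p/2]\big]\,dt .
\end{equation}

Put $\ell=\log(2e|\Y|/p)\ge1$. By (F2) and (F3), $\pr(b_t(a)<p/2)\le12\Delta_t/p$. On that event, (F1) gives $h_t(a)\le\phi(p/2)=p\ell/2$. So the integrand in~\eqref{eqn:lowerH} is at least
\[ \bar h-\Delta_t-6\ell\Delta_t\ \ge\ \bar h-7\ell\Delta_\tau . \]
Comparing with~\eqref{eqn:upperH} yields $7\ell\Delta_\tau\ge p/96$. \qed

\section{Proofs from Section~\ref{sec:guarantees}}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $\kappa(\theta)$ is finite. Set
\[ \alpha=\frac\epsilon2,\qquad J=\log_2\frac8\alpha,\qquad \ell=\log\frac{16e|\Y|}{\alpha},\qquad m=4\kappa(\theta)\max\Big\{1,\frac{32\theta}\alpha\Big\}. \]
Both $J$ and $\ell$ are $O(L)$. Define $\Phi(\pi)=\E_{a\sim\D}\,b_\pi(a)$ and $\Psi(\pi)=\E_{a\sim\D}\,h_\pi(a)$. By (F1), $\Phi(\pi)<\alpha$ implies $\avg(\pi)<\epsilon$.

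For the analysis, let atoms arrive at the times of a rate-one Poisson process, and divide time into phases. If the posterior $\pi$ at the start of a phase has $\Phi=\Phi(\pi)<\alpha$, we stop. Otherwise the phase lasts for time $\tau=32Jm/\Phi$. Given the past, the target has law $\pi$ and the arrivals in the phase are fresh.

\paragraph{The cost of a phase.}
By (F1) and (F2), the expected rate of queries at any time during the phase is at most $2\Phi$. So the expected number of queries is at most $2\Phi\tau=64Jm$. The expected number of atoms is $\tau\le32Jm/\alpha$.

\paragraph{The progress in a phase.}
For $p\in\{1/2,1/4,\ldots\}$, let $U_p=\{a:p<b_\pi(a)\le2p\}$. Call $p$ \emph{good} if
\[ p>\Phi/8\qquad\text{and}\qquad\int_{U_p}b_\pi\,d\D\ \ge\ \frac{\Phi}{4J}. \]
The levels with $p\le\Phi/8$ contribute at most $\Phi/4$ to $\Phi$. There are at most $J$ other levels, and those that are not good contribute at most $\Phi/4$ in total. Since $b_\pi\le2p$ on $U_p$, it follows that
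\[ \sum_{p\text{ good}}p\,\D(U_p)\ \ge\ \Phi/4 . \]

For good $p$, we have $\tau p\,\D(U_p)\ge\tau\Phi/(8J)=4m\ge4m_p$ and $\log(2e|\Y|/p)\le\ell$. So Lemma~\ref{lem:adaptive} applies to each good level. On all other atoms, the expected entropy does not increase. The posterior $\pi'$ at the end of the phase therefore satisfies
\[ \Psi(\pi)-\E\,\Psi(\pi')\ \ge\ \sum_{p\text{ good}}\frac{p\,\D(U_p)}{672\,\ell}\ \ge\ \frac{\Phi}{2688\,\ell}. \]
By (F1) and Jensen's inequality, $\Psi(\pi)\le\phi(\Phi)\le\ell\Phi$. Hence
\[ \E\,\Psi(\pi')\ \le\ (1-c)\,\Psi(\pi),\qquad\text{where }c=\frac1{2688\,\ell^2}. \]

\paragraph{The number of phases.}
Let $R$ be the number of phases, and let $\Psi_r$ be the potential after $r$ phases. We have $\Psi_0\le\log|\Y|$, and $\Psi_r\ge\alpha$ on the event $R>r$. By induction on $r$,
\[ \alpha\,\pr(R>r)\ \le\ \E\big[\Psi_r\,\ind[R>r]\big]\ \le\ (1-c)^r\log|\Y| . \]
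Thus $\E R\le\sum_{r\ge0}\min\{1,e^{\ell-cr}\}=O(\ell^3)$. It follows that
\[ \E\,T_\epsilon\ \le\ 64Jm\,\E R\ =\ O(mL^4), \]
and that the expected number of atoms is $O(mL^4/\epsilon)$. Two structures are drawn per atom, so (a) and (c) hold.

Part (a) holds for every prior, and in particular for every posterior. By Markov's inequality, each successive block of $\lceil2N\rceil$ queries reaches average diameter $\epsilon$ with conditional probability at least $1/2$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $a_1,\ldots,a_n$ and $\mu$ satisfy $\E|\{i:b_i\ge\theta\}|\ge n/2$. Take $\pi=\mu$, and let $\D$ be the law of $a_i$ for a uniform index $i$. An atom that appears twice in the list has $b_i=0$, so we only consider indices whose atoms appear once.

Consider a learner with expected error at most $\theta/4$ that makes $q$ queries in expectation. Let $F_i$ be the event that it never queries $a_i$. Whether $F_i$ occurs, and the output $\hat g(a_i)$ when it does, are determined by the learner's randomness and the answers to the other atoms. Therefore
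\[ \pr(\hat g(a_i)\ne g^*(a_i))\ \ge\ \E[b_i\,\ind[F_i]]\ \ge\ \theta\,\big(\pr(b_i\ge\theta)-\pr(F_i^c)\big). \]
Summing over $i$ gives $n\theta/4\ge\theta(n/2-q)$, so $q\ge n/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The outer inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\theta=4\epsilon$. For the middle one, stop \qbc{} when the average diameter first is at most $\epsilon$, and output a posterior sample. This learner queries only atoms drawn from $\D$ and has expected error at most $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:combinatorial}}

We show that for $\theta\le1/8$,
\[ \kappa(4\theta)\ \le\ \sigma(\theta)\ \le\ 32\,Q(\theta/8). \]
The theorem follows by taking $\theta=8\epsilon$ and applying Theorem~\ref{thm:upper} at scale $32\epsilon$. We call a pair of neighbors an edge.

\paragraph{The first inequality.}
Suppose $a_1,\ldots,a_n$ carry no $\theta$-constellation. Let $W$ start as the set of all restricted vectors. At any time, call a vector heavy if it has at least $n/4$ neighbors in the current $W$, and light otherwise. If $W$ is nonempty, then some light $v\in W$ has fewer than $\theta n$ heavy neighbors in $W$, since otherwise the heavy vectors would be the hubs of a constellation. Charge to $v$ its edges to heavy vectors, declare its edges to light vectors of $W$ \emph{free}, and remove $v$. Repeat until $W$ is empty.

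Each vector is charged fewer than $\theta n$ edges. Each vector also lies on fewer than $n/4$ free edges, because an edge is declared free only when both its ends are light.

Now consider predicting the $i$th coordinate from the others. If they determine it, predict that value. Otherwise they specify an edge. Abstain if the edge is free, and otherwise predict according to the end that was not charged. On any vector, this rule abstains on fewer than $n/4$ coordinates and errs on fewer than $\theta n$.

Under any $\mu$, a prediction for coordinate $i$ errs with conditional probability at least $b_i$. So the expected number of predicted coordinates with $b_i\ge4\theta$ is less than $n/4$. Adding the abstentions gives $\E|\{i:b_i\ge4\theta\}|<n/2$. Hence $\kappa(4\theta)\le\sigma(\theta)$.

\paragraph{The second inequality.}
Let $W$ be a $\theta$-constellation on $n$ atoms with set of hubs $V$, which is necessarily nonempty. Let $E$ be the set of edges in $W$ with at least one end in $V$. Then $|E|\ge n|V|/8$ and $|E|\ge\theta n|W\setminus V|$, and so $|W|\le2|E|/(\theta n)$.

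Let $\D$ be uniform on the list of atoms. Let the prior on vectors be the even mixture of the uniform distributions on $V$ and on $W$. Consider a learner with expected error at most $\theta/8$ that makes $q$ queries in expectation, and fix its randomness. For each edge in $E$, either the learner queries the differing coordinate at both ends, or it errs on that coordinate at one end. Thus $|E|$ is at most the total number of queries over targets in $V$ plus the total number of wrong coordinates over targets in $W$. Averaging over the randomness,
\[ |E|\ \le\ 2|V|\,q+2|W|\cdot\frac{n\theta}{8}\ \le\ \frac{16q}{n}\,|E|+\frac{|E|}2 . \]
Hence $q\ge n/32$. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}

We use the following observation twice. Suppose more than half of a list of functions are within distance $r$ of $g^*$. Then some member is within $2r$ of more than half of the list, and any such member is within $3r$ of $g^*$.

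For the lower bound, fix a known, finitely supported $\D$. Run a learner with budget $\Lambda(\epsilon,\delta)$ independently $O(L)$ times. With probability $1-\epsilon$, most runs have error at most $\epsilon$. The observation then gives a learner with expected error at most $4\epsilon$. So $Q(4\epsilon)\le O(L)\,\Lambda(\epsilon,\delta)$, and Theorem~\ref{thm:lower} applies.

For the upper bound, we may assume $\kappa(16\epsilon)<\infty$, so that the VC dimension is finite. Draw an unlabeled pool so large that, with probability $1-\delta/2$, all empirical distances between members of $\G$ are within $\epsilon/2$ of their true values. Apply Theorem~\ref{thm:upper}(b) to the empirical distribution, with target $\epsilon/96$ and $\theta=16\epsilon$. For every prior, this gives a learner that makes at most $T=O(\kappa(16\epsilon)L^5)$ queries and outputs a member of $\G$ with expected empirical error at most $\epsilon/48$.

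On the pool there are finitely many targets and finitely many deterministic learners with $T$ queries. By the minimax theorem, one randomized learner has this guarantee for every target. Its empirical error is at most $\epsilon/6$ with probability at least $7/8$. Run it $O(\log(1/\delta))$ times and apply the observation. With probability $1-\delta/2$, the result has empirical error at most $\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

By Theorem~\ref{thm:upper}(b), in the absence of noise \qbc{} can be stopped after at most $T=O(\kappa L^5)$ queries with expected error at most $2\epsilon/3$. Replace each query by $r$ repetitions and take the most frequent response. By Hoeffding's inequality, this response is wrong with probability at most $|\Y|e^{-r\lambda^2/2}$. With $r=\lceil2\lambda^{-2}\log(3T|\Y|/\epsilon)\rceil$, all $T$ answers are correct except with probability $\epsilon/3$. This proves the upper bound.

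For the lower bound, let $\theta=8\epsilon$ and take $\D$ and $\pi$ as in the proof of Theorem~\ref{thm:lower}. Flip each response independently with probability $(1-\lambda)/2$. Consider a learner with expected error at most $\theta/8$ and $q<\infty$ expected queries, and let $N_i$ be its number of queries to $a_i$.

Condition on the true answers $g^*(a_j)$ for $j\ne i$, and suppose that $b_i\ge\theta$. Let $P_0$ and $P_1$ be the laws of the learner's run when $g^*(a_i)$ takes its more likely and its less likely value. The chain rule gives
\[ \KL(P_0\|P_1)\ =\ \lambda\log\frac{1+\lambda}{1-\lambda}\cdot\E_{P_0}N_i\ \le\ 4\lambda^2\,\E_{P_0}N_i\ \le\ 8\lambda^2\bar N_i, \]
where $\bar N_i$ is the conditional expectation of $N_i$. The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\KL(P_0\|P_1)}$ \citep[Section~2.4]{T09}. Both values have conditional probability at least $\theta$, so the conditional probability of an error on $a_i$ is at least $\frac\theta2(1-8\lambda^2\bar N_i)$. Summing over $i$,
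\[ \frac{n\theta}8\ \ge\ \frac\theta2\Big(\frac n2-8\lambda^2q\Big). \]
Hence $q\ge n/(32\lambda^2)$. \qed

\section{Proofs from Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:cal}}

Query the special atoms in the support and every other atom of mass more than $\epsilon$, and predict $0$ elsewhere. The error is at most $\epsilon$, so $Q(\epsilon)\le d+1/\epsilon$.

For the second claim, let $\D$ spread mass $8\epsilon$ evenly over the special atoms and the rest evenly over $M$ other atoms. Take the uniform prior on the structures whose positive ordinary atom is one of these $M$. As $M\to\infty$, the probability that \textsc{cal} finds this atom within $d/(32\epsilon)$ queries tends to $0$. Until it does, the undetermined atoms have mass at least $1/2$, so each query is special with probability at most $16\epsilon$. In expectation, at least $d/2-o(1)$ special atoms therefore remain unqueried. Their answers are uniform given the observations, so the expected error is at least $2\epsilon-o(1)$. \qed

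\subsection{Proof of Theorem~\ref{thm:greedy}}

Let $k$ be a large integer, $s=k^3$ and $\epsilon=1/(32s)$.

\paragraph{The class.}
There are $16s$ \emph{main} atoms and $k$ blocks of further atoms. Block $j$ has $R_j=2s+j$ rows. Each row has one \emph{flag} atom and $ks$ \emph{cell} atoms, indexed by $(i,x)\in[k]\times[s]$.

A structure chooses one main atom, and for each block a row $r_j\in[R_j]$ and a vector $c_j\in[s]^k$. It answers $1$ on the chosen main atom and on the flag of each row $r_j$. On cell $(i,x)$ of row $r_j$, it answers
\[ M_j(c_1,\ldots,c_{j-1})_{i,x}\ \oplus\ \ind[c_j(i)=x]. \]
All its other answers are $0$. Here $M_j$ is a fixed \emph{mask} function with values in $\{0,1\}^{k\times s}$.

Put $t=4k^2\lceil\log_2s\rceil$ and $\ell=\lceil2\log_2(2ks)\rceil+1$, so that $t+1\le s$ for large $k$. We require that, for any $t$ cell positions and any answers on them, fewer than $\ell$ tuples $(c_1,\ldots,c_{j-1})$ have a mask within Hamming distance $k$ of those answers. A uniformly random $M_j$ violates this with probability at most
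\[ (2ks)^t\,\big(s^{k^2}(t+1)^k2^{-t}\big)^{\ell}\ \le\ (2ks)^t\,2^{-t\ell/2}\ <\ 1 . \]
So suitable masks exist.

\paragraph{The upper bound on $Q$.}
Fix any $\D$. First query the main atoms of mass more than $\epsilon/3$, and predict $0$ on the other main atoms.

Next query $3k/\epsilon$ draws from $\D$. Call a block \emph{found} if one of its atoms receives the answer $1$, which reveals its row $r_j$. Predict $0$ on the blocks that are not found. If the positive atoms of a block have mass $\beta$, the expected error from missing it is $\beta(1-\beta)^{3k/\epsilon}\le\epsilon/(3k)$.

In the row $r_j$ of each found block, query $t$ cells in the support of $\D$, or all of them if there are fewer. Let $j$ be the last found block in which $t$ cells were queried, if there is one. The found blocks after $j$ are now known on the support, as are all found blocks if there is no such $j$. By the mask property, at most $\ell s^k$ values of $(c_1,\ldots,c_j)$ remain, and each determines the answers on all found blocks up to $j$. Query $O(\log(\ell s^k)/\epsilon)$ more draws and predict with a consistent value. By the usual union bound for a finite class, its expected error is at most $\epsilon/3$.

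The total expected error is at most $\epsilon$. The number of queries is
\[ O(kt+k\log(s)/\epsilon)\ =\ O(k^4\log k)\ =\ O(\epsilon^{-4/3}\log(1/\epsilon)). \]

\paragraph{The best-split rule.}
Take the uniform prior. Let $\D$ spread mass $\gamma=1/(200s^3)$ evenly over the block atoms and the rest evenly over the main atoms. Until a main atom is queried, the main atoms contribute
\[ \Phi_0=(1-\gamma)\,\frac{1}{8s}\Big(1-\frac1{16s}\Big)\ \ge\ \frac1{16s}\ >\ \epsilon \]
to the average diameter.

During this time, the chosen main atom is independent of the blocks. So a block atom with uncertainty $p$ has score~\eqref{eqn:split} between $(1-p)^2\Phi_0$ and $(1-p)^2\Phi_0+\gamma$. We call $p$ its \emph{value}. A main atom has score at least $(1-\frac1{8s})\Phi_0\ge(1-\frac1{8s})^2\Phi_0$, and we give it value $1/(8s)$. All values are at most $1/2$, and $\Phi_0/(9s^2)>\gamma$. Hence the rule never picks an atom whose value is $1/(9s^2)$ or more below that of some block atom.

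We claim that the rule determines $(r_1,c_1),\ldots,(r_k,c_k)$ in order before it queries a main atom. Suppose the blocks before $j$ are determined and no other atoms have been queried, so that the mask of block $j$ is known. As long as only block $j$ is queried, main atoms and atoms of later blocks have value at most $1/(R_j+1)$. This is at most $1/R_j-1/(9s^2)$.
\begin{itemize}
\item Suppose only flags of block $j$ have been queried and $n\ge2$ rows remain possible. Their flags have value $1/n\ge1/R_j$. Their cells have value at most $(1-1/s)/n\le1/n-1/(3s^2)$. So the rule queries another flag.
\item Suppose $r_j$ is known but $c_j$ is not. Some cell of row $r_j$ has value at least $1/s\ge1/R_j$, so the rule queries a cell of that row.
\end{itemize}
This proves the claim.

Each query to a cell tests one equation $c_j(i)=x$. Determining a uniform element of $[s]$ by such tests takes at least $(s-1)/2$ of them in expectation. So the rule makes at least $k^2(s-1)/2=\Omega(\epsilon^{-5/3})$ queries in expectation while the average diameter exceeds $\epsilon$. \qed

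\end{document}
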